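# Hölder Selection of Solutions under Clarke's Rank Condition: Exponents Depending Only on the Dimension in Corank One and Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $g:\mathbb R^n\to\mathbb R^m$, $n>m\ge2$, be locally Lipschitz, and suppose that every matrix in its Clarke Jacobian at $\bar x$ is surjective. For $n=m+1$ we construct a Newton-type iteration for $g(x)=y$ near $\bar x$. Its limit is a nearest solution up to a constant factor, and is Hölder continuous with exponent $1/m$ in the starting point and in $y$, however ill-conditioned $g$ may be. This exponent is optimal within a factor of two: no exponent above $2/(m+1)$ can be guaranteed for any right inverse. More precisely, for each open convex cone of surjective $m\times(m+1)$ matrices, the supremum of the exponents valid for all maps with Jacobians in the cone is the reciprocal of the supremal covering exponent of their solution curves. For $n=m+2$ we obtain local right inverses with every exponent below $1/(3m^2+3m+1)$.

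**Keywords:** Generalized equations, Lipschitz-like mappings, Newton-type method, Clarke Jacobian, Hölder selection

## 1. Introduction

This paper deals with the stable choice of one solution among many. For a generalized equation

$$y\in f(x)+g(x)+\mathcal F(x)\tag{1}$$

with a Lipschitz-like solution mapping, neither the solutions nor the Newton steps need be unique. Rashid, Yu, Li & Wu (2013) and Khaton, Rashid & Hossain (2018) proved convergence when each step is at most $\eta$ times as long as the shortest one. The latter work assumes that $g$ has Lipschitz continuous divided differences. Such a rule makes every sequence converge, but it does not say how the limit depends on the data. We ask how regular this dependence can be made when the divided differences are only known to lie in a convex set of surjective matrices.

The question already arises for the equation

$$g(x)=y,\qquad g:\mathbb R^n\to\mathbb R^m\ \text{locally Lipschitz},\tag{2}$$

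under the *rank condition*: all matrices in the Clarke Jacobian $\partial g(\bar x)$ are surjective. We call $n-m$ the corank. A *local right inverse* is a map $s$, defined near $g(\bar x)$, with $g(s(y))=y$ and $s(g(\bar x))=\bar x$.

For $n=m$, Clarke (1976) obtained a Lipschitz inverse. For $n>m$, Pourciau (1977) proved an open mapping theorem, which cannot in general be reduced to the square case by restriction to a subspace (see Bartl & Fabian, 2021). The existence of a continuous local right inverse was a long-standing problem (see Bui, Lindstrom & Roshchina, 2018). It was settled by Arutyunov, Izmailov & Zhukovskiy (2020).

Our purpose is to find the modulus of continuity. If an iteration converges at rate $\theta$ and its steps are $\Lambda$-Lipschitz, its limit has Hölder exponent $\log(1/\theta)/\log(\Lambda/\theta)$. Such a bound ordinarily deteriorates with the conditioning. In corank one we remove this dependence by averaging.

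Fix a smooth radial probability density $\varphi$ supported in the unit ball. Put $\varphi_\varepsilon=\varepsilon^{-n}\varphi(\cdot/\varepsilon)$, $g_\varepsilon=g*\varphi_\varepsilon$ and $A^+=A^T(AA^T)^{-1}$. Let $\Pi_\varepsilon(x,y)=\xi(1)$, where

$$\xi'=\nabla g_\varepsilon(\xi)^+\,(y-g_\varepsilon(x)),\qquad \xi(0)=x.\tag{3}$$

This is the continuous least-norm Newton method, and it ends on $\Gamma_\varepsilon(y)=g_\varepsilon^{-1}(y)$. When $n=m+1$ this set is a curve. Let $b_\varepsilon(x,y,\rho)$ be the mean, taken in arc length on the curve, of the points $\Pi_\varepsilon(x',y)$, where $x'$ has density $\varphi_\rho(x'-x)$.

**Algorithm 1 (The Averaged Newton-type Method)**

Step 1. Choose $\theta\in(0,1/2]$ and $x_0$, and start with $k=0$.

Step 2. Let $\varepsilon_k=\theta^k$ and $\rho_k=\|g(x_k)-y\|$.

Step 3. If $\rho_k\le\varepsilon_k$, take $d_k=0$. Otherwise take
$$d_k=\min\{1,\rho_k/\varepsilon_k-1\}\,\big(b_{\varepsilon_k}(x_k,y,\rho_k)-x_k\big).$$

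Step 4. Let $x_{k+1}=x_k+d_k$, increase $k$ by one, and return to Step 2.

The iteration is idealized, since it uses exact integrals. For $m\ge2$ we prove the following under the rank condition.

- If $n=m+1$ and $\theta$ is small, the limit is locally $1/m$-Hölder in $(x_0,y)$ (Theorem 3.1 and Corollary 3.1).
- If $n=m+1$, the critical exponent for an open convex cone of Jacobians is determined exactly by the size of the solution curves (Theorem 3.2 and Corollary 3.2).
- If $n>m$, no exponent above $2/(m+1)$ holds for all maps, whatever method is used (Theorem 3.3).
- If $n=m+2$, right inverses again exist with an exponent depending only on $m$ (Theorem 3.4).

Several classical ideas enter. Smoothing by centers of mass is as in Karcher (1977). The obstruction uses the phenomenon of Whitney (1935), a function that is critical but not constant on a curve, and the elementary curve lemma of convex integration (Gromov, 1986). The passage from polynomial fillings to Hölder maps is in the spirit of Lytchak, Wenger & Young (2020). The count in Theorem 3.3 resembles the grid construction of increasing sequences of tuples discussed by Gowers & Long (2021).

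Section 2 contains the basic estimates, Section 3 the main results, and Section 4 the remaining questions.

## 2. Preliminaries

Norms are Euclidean unless marked otherwise, and $\mathbb B(x,r)$ is a closed ball. Throughout, $n>m\ge2$.

**Definition 2.1.** An *admissible set* is a nonempty compact convex set $K$ of surjective $m\times n$ matrices. An *admissible cone* is a nonempty open convex set $\mathcal A$ of such matrices that is invariant under positive scaling. We write $\mathrm{Lip}(K)$ for the set of Lipschitz maps $g:\mathbb R^n\to\mathbb R^m$ with $\nabla g\in K$ almost everywhere.

Put $L=\max_K\|A\|$ and $M=\max_K\|A^+\|$. The letters $C,c$ denote positive constants that may change from line to line. They never depend on the points, scales or parameter $\theta$ under consideration. For $g\in\mathrm{Lip}(K)$,

$$\nabla g_\varepsilon\in K,\qquad\|g_\varepsilon-g\|\le L\varepsilon,\qquad\|\nabla^2g_\varepsilon\|\le C/\varepsilon.\tag{4}$$

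Integrating along a segment and letting $\varepsilon\to0$ shows that $g$ has divided differences in $K$:

$$g(x)-g(x')\in K(x-x').\tag{5}$$

The class $\mathrm{Lip}(K)$ is closed under uniform limits, translations and the rescalings $g\mapsto rg(\cdot/r)$.

**Lemma 2.1.** *Let $g_0\in\mathrm{Lip}(K)$. Let $g_1$ be Lipschitz on $\mathbb B(p,R)$, with $\nabla g_1\in K$ a.e. and $g_1(p)=g_0(p)$. For each $\delta>0$ there is a Lipschitz map that equals $g_1$ on $\mathbb B(p,e^{-1/\delta}R)$, equals $g_0$ outside $\mathbb B(p,R)$, and has derivative within $2L\delta$ of $K$.*

*Consequently, if $\partial g(\bar x)$ lies in an admissible cone $\mathcal A$, then $g$ agrees near $\bar x$ with a member of $\mathrm{Lip}(K)$ for some admissible $K\subset\mathcal A$.*

*Proof.* Take $\chi g_1+(1-\chi)g_0$ with $\chi(x)=\min\{1,\delta\log_+(R/\|x-p\|)\}$, and note that $\|g_1-g_0\|\,\|\nabla\chi\|\le2L\delta$. For the last assertion, use the upper semicontinuity of $\partial g$ and an affine $g_0$. □

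Every admissible set lies in an admissible cone, namely the cone generated by a small neighborhood of it. Thus Lemma 2.1 applies whenever the rank condition holds.

**Lemma 2.2.** *Let $g\in\mathrm{Lip}(K)$, and write $e=\|g_\varepsilon(x)-y\|$.*

(a) *$\Pi_\varepsilon$ is smooth, $\Pi_\varepsilon(\cdot,y)$ retracts $\mathbb R^n$ onto $\Gamma_\varepsilon(y)$, and $\Pi_\varepsilon(\Pi_\varepsilon(x,y),g_\varepsilon(x))=x$.*

(b) *$\|\Pi_\varepsilon(x,y)-x\|\le Me$ and $\|\nabla\Pi_\varepsilon(x,y)\|\le C\exp(Ce/\varepsilon)$.*

(c) *$\operatorname{dist}(x,g^{-1}(y))\le M\|g(x)-y\|$.*

*Proof.* Along (3) we have $g_\varepsilon(\xi(t))=(1-t)g_\varepsilon(x)+ty$. This identity and reversal of time give (a). The vector field has norm at most $Me$, and its derivative in $\xi$ has norm at most $Ce/\varepsilon$. Gronwall's inequality gives (b). For (c), take a cluster point of $\Pi_\varepsilon(x,y)$ as $\varepsilon\to0$. □

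In particular, $\Gamma_\varepsilon(y)$ is a contractible, properly embedded manifold without boundary. It is diffeomorphic to a line in corank one and to a plane in corank two.

**Definition 2.2.** A number $D\ge1$ is a *covering exponent* of $g$ if, for some $C$ and all $x,y$ and $0<r\le R$, the set $g^{-1}(y)\cap\mathbb B(x,R)$ is covered by at most $C(R/r)^D$ balls of radius $r$. Let $D(g)$ be the infimum of these exponents. For an admissible cone, put
$$D(\mathcal A)=\sup\{D(g):g\in\mathrm{Lip}(K),\ K\subset\mathcal A\text{ admissible}\}.$$

Thus $D(g)$ is a uniform Assouad dimension of the level sets. It is unchanged by invertible linear changes of variables. Part (a) of the next lemma uses the standard porosity argument (see Luukkainen, 1998).

**Lemma 2.3.** *Let $g\in\mathrm{Lip}(K)$.*

(a) *$g$ has a covering exponent smaller than $n-1$.*

(b) *If $D$ is a covering exponent and $R\ge\varepsilon$, then*
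$$\mathcal H^{n-m}\big(\Gamma_\varepsilon(y)\cap\mathbb B(x,R)\big)\le C\varepsilon^{n-m}(R/\varepsilon)^D.$$

*Proof.* (a) The first rows of the matrices in $K$ form a compact convex set not containing zero. By separation and (5), the first component of $g$ increases at rate at least $c$ in some fixed direction $v$. Its level set $S$ at height $y_1$ is therefore a Lipschitz graph, and the projection $\pi:S\to v^\perp$ is a bi-Lipschitz bijection.

Let $Z=g^{-1}(y)$, $p\in Z$ and $r>0$. By Lemma 2.2(c) there is $p'$ with $g(p')=y+re_2$ and $\|p'-p\|\le Mr$. Then $p'\in S$ and $\operatorname{dist}(p',Z)\ge r/L$. Hence every cube of side $\ell$ in $v^\perp$ contains a point at distance at least $c\ell$ from $\pi Z$. For a fixed large integer $k$, one of its $k^{n-1}$ equal subcubes therefore misses $\pi Z$. Iteration gives the covering exponent $\log(k^{n-1}-1)/\log k$.

(b) Every point of $\Gamma_\varepsilon(y)$ is within $ML\varepsilon$ of $g^{-1}(y)$. So the set in question is covered by $C(R/\varepsilon)^D$ balls of radius $c\varepsilon$. For small $c$, on each ball $\nabla g_\varepsilon$ is within $1/(2M)$ of a single matrix $A\in K$. Two points $p,q\in\Gamma_\varepsilon(y)$ in that ball satisfy $\|A^+A(p-q)\|\le\|p-q\|/2$. Thus projection onto $\ker A$ is bi-Lipschitz on this piece, whose measure is at most $C\varepsilon^{n-m}$. □

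**Lemma 2.4.** *Let $0<\theta<1<\Lambda$. Suppose that maps $s_k$ on a bounded set are $C'\Lambda^k$-Lipschitz and satisfy $\|s_{k+1}-s_k\|\le C'\theta^k$. Then their limit is Hölder with exponent $\log(1/\theta)/\log(\Lambda/\theta)$.*

*Proof.* The values of the limit at $u,u'$ differ by at most $C'\Lambda^k\|u-u'\|+2C'\theta^k/(1-\theta)$. Choose $k$ with $(\theta/\Lambda)^k$ comparable to $\|u-u'\|$. □

## 3. Stability Analysis of Newton-type Selections

In Sections 3.1–3.3 we take $n=m+1$ unless stated otherwise. For surjective $A$, let $\tau(A)$ be the unit vector in $\ker A$ that gives a positive determinant when appended to $A$ as the last row.

### 3.1 Hölder Convergence in Corank One

**Lemma 3.1.** *Let $g\in\mathrm{Lip}(K)$ have covering exponent $D$. The map $b_\varepsilon$ is smooth. If $\rho\ge\varepsilon$ and $\|g(x)-y\|\le\rho$, then at $(x,y,\rho)$,*

$$\|b_\varepsilon-x\|\le C\rho,\qquad\|\partial_xb_\varepsilon\|+\|\partial_\rho b_\varepsilon\|\le C(\rho/\varepsilon)^{D-1},\tag{6}$$

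$$\|\partial_yb_\varepsilon\|\le C\exp\big(C(\rho/\varepsilon)^D\big).\tag{7}$$

*Proof.* Let $\Phi_t$ be the flow of the unit field $\tau(\nabla g_\varepsilon)$. The map $(y,t)\mapsto\Phi_t(\Pi_\varepsilon(0,y))$ is a bijective local diffeomorphism onto $\mathbb R^n$. The last component $\sigma$ of its inverse is smooth and is an arc length coordinate on each $\Gamma_\varepsilon(y)$. By definition,

$$g_\varepsilon(b_\varepsilon)=y,\qquad\sigma(b_\varepsilon)=\int\sigma(\Pi_\varepsilon(x',y))\,\varphi_\rho(x'-x)\,dx'.\tag{8}$$

This proves smoothness.

By Lemma 2.2, the set $I=\Pi_\varepsilon(\mathbb B(x,\rho),y)$ is an arc contained in $\mathbb B(x,C\rho)$. It contains $b_\varepsilon$, which gives the first inequality in (6). By Lemma 2.3(b), its length is at most $C\varepsilon(\rho/\varepsilon)^D$.

The derivatives of the kernel in (8) with respect to $x$ and $\rho$ have mean zero and $L^1$-norm at most $C/\rho$. The other factor of the integrand oscillates by at most the length of $I$. This gives the second inequality in (6).

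For (7), define $t(x',y)$ by
$$\Phi_{t(x',y)}(\Pi_\varepsilon(x,y))=\Pi_\varepsilon(x',y),\qquad x'\in\mathbb B(x,\rho).$$
Then $|t|$ is at most the length of $I$. The field is $C/\varepsilon$-Lipschitz, so $\|\nabla\Phi_t\|\le\exp(C(\rho/\varepsilon)^D)$. Differentiating the defining identity and using Lemma 2.2(b), we see that $\partial_yt$ satisfies a bound of the form (7). So does $\partial_yb_\varepsilon$, because $b_\varepsilon=\Phi_{\bar t}(\Pi_\varepsilon(x,y))$, where $\bar t$ is the mean of $t(\cdot,y)$. □

The exponential in (7) is harmless. It enters the recursion below additively, while only (6) is multiplied from step to step.

**Theorem 3.1.** *Let $n=m+1$, let $g\in\mathrm{Lip}(K)$ with $K$ admissible, and let $0<\alpha<1/D(g)$. For every sufficiently small $\theta$ and every $(x_0,y)$, Algorithm 1 converges to a solution $s(x_0,y)$ of (2). The map $s$ is $\alpha$-Hölder on bounded sets, and*

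$$\|s(x_0,y)-x_0\|\le\eta\operatorname{dist}(x_0,g^{-1}(y)),\tag{9}$$

*where $\eta$ depends only on $K$.*

*Proof.* By (6), $\|d_k\|\le C\rho_k$. If $\rho_k\ge2\varepsilon_k$, then $x_{k+1}\in\Gamma_{\varepsilon_k}(y)$ and $\rho_{k+1}\le L\varepsilon_k$. Otherwise $\rho_{k+1}\le\rho_k+L\|d_k\|\le C\varepsilon_k$. In either case,

$$\rho_{k+1}\le C\theta^k,\qquad\|d_{k+1}\|\le C\theta^k.\tag{10}$$

Thus the iterates converge to a solution.

If $\rho_0=0$, they never move. Otherwise let $j$ be the first index with $\varepsilon_j<\rho_0$. Then $x_j=x_0$, and
$$\|s-x_0\|\le C\rho_0+C\sum_{k\ge j}\varepsilon_k\le C\rho_0\le CL\operatorname{dist}(x_0,g^{-1}(y)).$$
The constants used so far depend only on $K$, so (9) follows.

Choose a covering exponent $D<1/\alpha$. Let $(x_0,y)$ move at unit speed along a segment in a fixed ball. Each $x_k$ is a Lipschitz function of time, and $|\dot\rho_k|\le L\|\dot x_k\|+1$. For $k\ge1$, (10) gives $\rho_k/\varepsilon_k\le C/\theta$.

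The scalar factor in Step 3 varies only when $\rho_k\le2\varepsilon_k$, so its derivative contributes at most $C|\dot\rho_k|$ to $\dot d_k$. Lemma 3.1 therefore gives, almost everywhere,
$$\|\dot x_{k+1}\|\le C\theta^{1-D}\|\dot x_k\|+C_\theta\qquad(k\ge1),$$
with $C_\theta$ independent of $k$. Lemma 2.4 applies with $\Lambda=\max\{2,C\theta^{1-D}\}$. Its exponent tends to $1/D$ as $\theta\to0$. □

**Corollary 3.1.** *Let $m\ge2$, and let $g:\mathbb R^{m+1}\to\mathbb R^m$ be locally Lipschitz and satisfy the rank condition at $\bar x$. Near $(\bar x,g(\bar x))$ there is a $1/m$-Hölder map $s$ satisfying $g(s(x_0,y))=y$ and (9). In particular, $s(\bar x,\cdot)$ is a $1/m$-Hölder local right inverse.*

*Proof.* Extend $g$ by Lemma 2.1. The extension has $D(g)<m$ by Lemma 2.3, so Theorem 3.1 applies. By (9) and Lemma 2.2(c), for data near $(\bar x,g(\bar x))$ both the limit and the nearest solutions lie where the extension agrees with $g$. □

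**Remark 3.1.** This covers (1) with one free scalar variable $\lambda$ when $\mathcal F$ is maximal monotone on $\mathbb R^m$ and $\phi(x,\lambda)=f(x,\lambda)+g(x,\lambda)$ is locally Lipschitz. Put $\mathcal R=(I+\mathcal F)^{-1}$ and $h(z,\lambda)=\phi(\mathcal Rz,\lambda)+z-\mathcal Rz$. If $h$ satisfies the rank condition, a $1/m$-Hölder right inverse $(z(y),\lambda(y))$ gives the $1/m$-Hölder solution selection $(\mathcal Rz(y),\lambda(y))$.

### 3.2 The Exact Exponent of a Cone

We now show that large solution curves create obstacles that no right inverse can avoid. Write points as $(z,t)\in\mathbb R^m\times\mathbb R$, and put
$$P(z,t)=z,\qquad\kappa(z,t)=\min\{1,\max\{0,t\}\},\qquad Q=\{\|z\|\le1\}\times[0,1].$$

**Lemma 3.2.** *Let $\mathcal A$ be an admissible cone containing $P$, and let $1<D<D(\mathcal A)$. There are an admissible $K\subset\mathcal A$, a map $G\in\mathrm{Lip}(K)$ and a Lipschitz function $H$ such that $(G,H)=(P,\kappa)$ outside $\operatorname{int}Q$ and*

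$$|H(q)-H(p)|\le C\|q-p\|^D\qquad\text{whenever }G(p)=0.\tag{11}$$

*Proof.* Choose $D'>D$ and $g\in\mathrm{Lip}(K_0)$, with $P\in K_0\subset\mathcal A$, for which $D'$ is not a covering exponent. For arbitrarily small $r_*$, a translated and rescaled copy of $g$ then has $N\ge r_*^{-D'}$ zeros in the unit ball, one of them the origin, at mutual distances at least $r_*$.

Apply Lemma 2.1 with a fixed small $\delta$, in disjoint regions. Make the map a translate of $P$ on a ball of radius $cr_*$ about each of these zeros, and make it equal to $P$ outside a ball of radius $C$. Mollify on a scale much smaller than $cr_*$; this preserves the affine pieces away from their boundaries. Finally, shrink by a fixed factor and translate along the $t$-axis.

We obtain a smooth $G_1\in\mathrm{Lip}(K)$, with $K\subset\mathcal A$, that equals $P$ outside a compact subset of $\operatorname{int}Q$. There are also $N$ cylinders $Q_i=S_iQ$, where $S_ix=c_i+rx$ and $r=cr_*$. They lie in slightly larger open cylinders $O_i$ with disjoint closures in $\operatorname{int}Q$, and $G_1=rPS_i^{-1}$ on $\overline O_i$. For small $r_*$ we have $N\ge r^{-D}$.

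The zero set of $G_1$ is a properly embedded line by Lemma 2.2. Orient it by $\tau(\nabla G_1)$. It starts along the lower half of the $t$-axis, crosses each $Q_i$ upward along its axis, and ends along the upper half of the $t$-axis. Number the cylinders in that order. They leave arcs $\Gamma^0,\dots,\Gamma^N$.

Prescribe a function $H_1$ as follows:

- $H_1=\kappa$ outside $\operatorname{int}Q$;
- $H_1=(i-1+\kappa\circ S_i^{-1})/N$ on $\overline O_i$;
- $H_1=i/N$ on a thin closed neighborhood of $\Gamma^i\setminus\bigcup_jO_j$.

These prescriptions agree on overlaps. Extend them to a Lipschitz function on $\mathbb R^n$.

Define $(G_{k+1},H_{k+1})$ to be $(G_1,H_1)$ outside the $Q_i$, and
$$G_{k+1}=rG_k\circ S_i^{-1},\qquad H_{k+1}=(i-1+H_k\circ S_i^{-1})/N\qquad\text{on }Q_i.$$
These formulas then hold on all of $O_i$. Each $G_k$ belongs to $\mathrm{Lip}(K)$. Since $Nr\ge1$, the functions $H_k$ are uniformly Lipschitz. Both sequences converge uniformly, and their limits $G,H$ satisfy the same formulas.

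Let $\omega(u)$ be the supremum of $|H(q)-H(p)|$ over $G(p)=0$ and $\|q-p\|\le u$. For some $u_0>0$, every ball of radius $u_0$ about a zero of $G$ either lies in an $O_i$ or is a set on which $H$ is constant. Hence
$$\omega(u)\le\omega(u/r)/N\le r^D\omega(u/r)\qquad(u\le u_0).$$
Since $\omega$ is bounded, iteration proves (11). □

**Theorem 3.2.** *Let $\mathcal A$ be an admissible cone of $m\times(m+1)$ matrices, $m\ge2$, and let $1/D(\mathcal A)<\alpha\le1$. There are an admissible $K\subset\mathcal A$ and $g\in\mathrm{Lip}(K)$, with $g(0)=0$, such that $g$ has no $\alpha$-Hölder right inverse on any neighborhood of $0$. Moreover, $g$ can be taken Fréchet differentiable at $0$.*

*Proof.* After a linear change of variables, $P\in\mathcal A$. Fix $D$ with $1/\alpha<D<D(\mathcal A)$.

*Step 1: a curve running against the direction $\tau(P)=e_n$.* The vectors $\tau(A)$, $A\in\mathcal A$, positively span $\mathbb R^n$. Otherwise some nonzero linear functional would be nonnegative on them. They form an open subset of the sphere, so the functional would be positive on them, and bounded away from zero over each compact subset of $\mathcal A$. By (5), it would be bi-Lipschitz on the level sets of every map in the class. This would give $D(\mathcal A)=1$.

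Take a smooth $1$-periodic path $A(t)$ in $\mathcal A$ whose kernel vectors positively span $\mathbb R^n$. The integrals $\int_0^1\mu(t)\tau(A(t))\,dt$, with $\mu$ smooth, positive and periodic, form a dense convex cone. They therefore fill $\mathbb R^n$. Choose one equal to $-e_n$. Integration gives a smooth regular curve with

$$\gamma'(t)/\|\gamma'(t)\|=\tau(A(t)),\qquad\gamma(t+1)=\gamma(t)-e_n.\tag{12}$$

Since $n\ge3$, a $C^1$-small periodic perturbation makes the induced loop in $\mathbb R^n/\mathbb Ze_n$ embedded. Composing $A(t)$ with the projection onto $\gamma'(t)^\perp$ restores (12) and keeps $A(t)$ in $\mathcal A$.

For small $r_0$, the map
$$\Psi(z,t)=\gamma(t)+A(t)^+z,\qquad\|z\|\le r_0,$$
gives coordinates on a tube about $\gamma$. Note that $A(t)\nabla\Psi(0,t)=P$.

*Step 2: filling the tube with blocks.* For each $t_0$, apply Lemma 3.2 to the cone $\mathcal A\nabla\Psi(0,t_0)$. If $K_{t_0}$ is the resulting admissible set, then $K_{t_0}\nabla\Psi(z,t)^{-1}$ stays in a compact subset of $\mathcal A$ for $(z,t)$ near $(0,t_0)$. After decreasing $r_0$, finitely many of these neighborhoods cover a period of the tube.

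Let $\rho$ be the reciprocal of a large integer. For $j\rho\le t\le(j+1)\rho$, choose a suitable pair $(G^j,H^j)$ from this finite list, periodically in $j$. In tube coordinates, define
$$h=\rho\,G^j(z/\rho,t/\rho-j),\qquad T=\rho\big(j+H^j(z/\rho,t/\rho-j)\big).$$
The pieces join continuously, and $(h,T)=(z,t)$ for $\|z\|\ge\rho$. In the original coordinates, $\nabla h$ lies in an admissible set $K_1\subset\mathcal A$ that contains $P$ and is independent of $\rho$.

Put
$$W=P\Psi(\zeta z,T),\qquad\zeta=\min\{1,(\|z\|/\rho-1)_+\}.$$
Then $W(x)=Px$ for $\|z\|\ge2\rho$, and $\|\nabla W\|\le C$ independently of $\rho$. The zeros of $h$ lie in $\|z\|<\rho$, where $W=P\gamma(T)$. By (11), at each zero $p$ of $h$,

$$W(q)-W(p)=O(\|q-p\|^D)\qquad(q\to p).\tag{13}$$

*Step 3: inserting the tube into the map $P$.* For small $\nu,\beta>0$, let
$$\chi=\min\big\{1,\ \nu\big((r_0/\|z\|)^\beta-1\big)\big\}.$$
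This function vanishes on the boundary of the tube. It equals $1$ on a smaller open tube $\mathcal T=\{\|z\|<r_1\}$, and we take $r_1$ maximal. Moreover $\|z\|\,\|\nabla\chi\|\le C\beta(\chi+\nu)$.

Having fixed $\nu$ and $\beta$, take $2\rho<r_1$. Define $g^*=W+\chi h/\nu$ in the tube and $g^*=P$ outside it.

On $\mathcal T$, the matrix $\nu\nabla g^*$ is within $C\nu$ of $K_1$. On the rest of the tube we have $h=z$ and $W=P$, so
$$\frac{\nu}{\chi+\nu}\nabla g^*=\frac{\nu P+\chi\nabla h}{\chi+\nu}+\frac{z\otimes\nabla\chi}{\chi+\nu}$$
is within $C\beta$ of $K_1$. As $\mathcal A$ is an open convex cone, $g^*\in\mathrm{Lip}(K)$ for an admissible $K\subset\mathcal A$.

By periodicity, there is $R$ such that $\|g^*-P\|<R/2$ everywhere and $\|Px\|<R/2$ on the tube.

*Step 4: a degree count.* Suppose that $s:\mathbb B(0,R)\to\mathbb R^n$ is $\alpha$-Hölder and $g^*(s(y))=y$. Deform $s$ linearly to $s_0(y)=(y,t_*)$, where $t_*$ is a regular value of the last component $\gamma_n$. By the choice of $R$, the image of the boundary sphere avoids the tube during this deformation.

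Also deform $h$ linearly to the coordinate function $z$. No zero appears on $\partial\mathcal T$. Homotopy invariance of the Brouwer degree gives

$$\deg\big(h\circ s,\,s^{-1}(\mathcal T),\,0\big)=\sum_{\gamma_n(t)=t_*}\operatorname{sign}\det\big(A(t)|_{\mathbb R^m\times\{0\}}\big)=-1.\tag{14}$$

Indeed, by the definition of $\tau$, each sign is that of $\gamma_n'(t)$, and $\gamma_n$ runs from $+\infty$ to $-\infty$.

Now let $y_0$ be any zero of $h\circ s$. Near $y_0$ we have $h(s(y))=\nu(y-W(s(y)))$. By (13),
$$h(s(y))=\nu(y-y_0)+O(\|y-y_0\|^{\alpha D}).$$
Since $\alpha D>1$, the zero is isolated and has index $+1$. The degree is therefore nonnegative, contradicting (14).

*Step 5: localization.* Choose disjoint balls $\mathbb B(y_j,R\delta_j)\subset\mathbb R^m\setminus\{0\}$ with $y_j\to0$ and $\delta_j/\|y_j\|\to0$. Set
$$g(x)=Px+\sum_j\delta_j\,(g^*-P)\big((x-(y_j,0))/\delta_j\big).$$
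The summands have disjoint supports, so $g\in\mathrm{Lip}(K)$. Also $g(x)=Px+o(\|x\|)$ at $0$.

The $j$th tube is mapped into the $j$th ball. A right inverse of $g$ over that ball thus rescales to a right inverse of $g^*$ over $\mathbb B(0,R)$. Every neighborhood of $0$ contains such a ball, and Step 4 finishes the proof. □

**Corollary 3.2.** *Let $\mathcal A$ be an admissible cone of $m\times(m+1)$ matrices, $m\ge2$. Let $\alpha(\mathcal A)$ be the supremum of those $\alpha\le1$ for which every locally Lipschitz $g$ with $\partial g(\bar x)\subset\mathcal A$ has an $\alpha$-Hölder local right inverse. Then*
$$\alpha(\mathcal A)=1/D(\mathcal A).$$

*Proof.* Combine Lemma 2.1 with Theorems 3.1 and 3.2. □

### 3.3 Optimality within a Factor of Two

We next construct cones with $D(\mathcal A)$ close to $n/2$ or larger. Fix an integer $N\ge2$, and put $w=5N^2$ and $a=1/(16n)$. Let
$$Ju=(u_1-u_n,\dots,u_{n-1}-u_n).$$
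Let $\mathcal B$ be the compact set of $n\times n$ matrices $\operatorname{diag}(d)+E$ such that $|E_{ij}|\le4a\,(d_j)_+$ for all $i,j$, and either

$$d\in[1,2w]^n\qquad\text{or}\qquad d=(w,\dots,w,t,1,\dots,1),\quad-N\le t\le w.\tag{15}$$

In the second case, $t$ may occupy any position.

**Lemma 3.3.** *The set $K_N=J\operatorname{conv}\mathcal B$ is admissible.*

*Proof.* Let $B$ be a convex combination of members of $\mathcal B$. Let $p_j$ and $q_j$ be the corresponding averages of the positive and negative parts of $d_j$. Let $\mu_j$ be the total weight of the members with $d_j\le0$. By (15), $q_j\le N\mu_j$, and for $i<k$,
$$p_i\ge w\mu_k,\qquad p_k\ge\mu_i.$$

Call $j$ *bad* if $2q_j\ge p_j$. This forces $\mu_j>0$. If $i<k$ were both bad, we would have $2N\mu_i\ge w\mu_k$ and $2N\mu_k\ge\mu_i$. These imply $4N^2\ge w$, which is false. Thus at most one index is bad.

If $JB$ is not surjective, there is $v\ne0$ with $\sum v_j=0$ and $v^TB=0$. For each index $j$ that is not bad, column $j$ gives
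$$\tfrac12p_j|v_j|\le(p_j-q_j)|v_j|\le4ap_j\|v\|_1,$$
so $|v_j|\le8a\|v\|_1$. Apply this to $n-1$ indices and use $\sum v_j=0$ for the remaining one. We get $\|v\|_1\le16a(n-1)\|v\|_1<\|v\|_1$, a contradiction. □

**Theorem 3.3.** *Let $n>m\ge2$ and $2/(m+1)<\alpha\le1$. There is a Lipschitz map $g:\mathbb R^n\to\mathbb R^m$ with $g(0)=0$ that is differentiable at $0$, satisfies the rank condition everywhere, and has no $\alpha$-Hölder right inverse on any neighborhood of $0$.*

*Proof.* Extra variables can be added as dummy variables, so let $n=m+1$. By Theorem 3.2, it suffices to find a map in $\mathrm{Lip}(K_N)$ with $D(g)>1/\alpha$.

Consider piecewise linear functions $\phi_1,\dots,\phi_n$ that map $[-a,a]$ into itself and equal the identity outside $(-a,a)$. Put
$$\Theta(u)=u+\chi(u)\big(\phi_j(u_j)-u_j\big)_{j=1}^n,\qquad\chi(u)=\min\{1,(2-2\|u\|_\infty)_+\}.$$
Then $\Theta$ is the identity outside $(-1,1)^n$. Its derivative is $\operatorname{diag}(d)+E$, where
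$$d_j=1-\chi+\chi\phi_j',\qquad E_{ij}=(\phi_i(u_i)-u_i)\,\partial_j\chi.$$
If $\partial_j\chi\ne0$, then $|u_j|\ge1/2$ and $d_j=1$. Hence $|E_{ij}|\le4a(d_j)_+$.

We use $n+1$ maps of this form.

For $k\le n$, define $\Theta_k$ by letting $\phi_j$ be the identity for $j\ne k$ and letting $\phi_k$ be a sawtooth. On $[-a,a]$ it rises $N$ times from $-a$ to $a$ with slope $w$, and descends $N-1$ times with a common slope. The absolute value of that slope is $(N-1)/(1-N/w)\le N$.

For $\Theta_{n+1}$, let every $\phi_j$ equal $u/w$ on $[-a/2,a/2]$ and be affine on the two remaining parts of $[-a,a]$. Its slopes lie in $[1/w,2]$.

Let $\Delta_k$ be the diagonal matrix whose first $k-1$ entries are $w$ and whose other entries are $1$. Start with $F(x)=x$ and the box $[-1,1]^n$, and perform stages $k=1,\dots,n+1$. Before stage $k$ there are $N^{k-1}$ disjoint boxes, each mapped by $F$ affinely onto $a^{k-1}[-1,1]^n$ with derivative $\Delta_k$. On these boxes, replace $F$ by
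$$a^{k-1}\Theta_k(F/a^{k-1}).$$
The boundary values do not change, and the new derivatives $\nabla\Theta_k\,\Delta_k$ belong to $\mathcal B$. For $k\le n$, the $N$ rising intervals in $u_k$, together with the conditions $|u_j|\le a$ for $j\ne k$, give the boxes for the next stage.

After the last stage there are $N^n$ disjoint cubes of half-side
$$r=a^{n+1}/(2w),$$
on each of which $F(x)=x-c$, where $c$ is its center. Outside $[-1,1]^n$ we still have $F(x)=x$.

Replace $x-c$ on each small cube by $rF((x-c)/r)$, and repeat indefinitely. The maps converge uniformly to a map $F_\infty$, and $JF_\infty\in\mathrm{Lip}(K_N)$. Each of the $N^{nl}$ disjoint cubes of generation $l$, of half-side $r^l$, contains a zero: take the intersection of a nested sequence of its descendants. Therefore
$$D(JF_\infty)\ge\frac{n\log N}{\log(10N^2/a^{n+1})}.$$
The right side tends to $n/2>1/\alpha$ as $N\to\infty$. □

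Corollary 3.1 and Theorem 3.3 show that the supremum $\alpha_m$ of the exponents guaranteed by the rank condition in corank one satisfies

$$\frac1m\le\alpha_m\le\frac2{m+1}\qquad(m\ge2).\tag{16}$$

### 3.4 Corank Two

Let $n=m+2$. We replace arc length by a metric of nonpositive curvature on a piece of the solution surface. The following known results are used.

1. A complete Riemannian surface with bounded geometry has a triangulation that is bi-Lipschitz equivalent to a complex of unit equilateral triangles. The constants depend only on the geometry bounds (Attie, 1994; Bowditch, 2020).
2. A simple plane graph with $\nu\ge3$ vertices has an equivalent straight-line drawing with vertices in $\{0,\dots,\nu\}^2$ (Schnyder, 1990).
3. A finite, simply connected, piecewise Euclidean two-complex is CAT(0) if every simple loop in a vertex link has length at least $2\pi$ (Bridson & Haefliger, 1999, Chapter II.5).
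4. A Lipschitz map from a subset of a Euclidean space to a complete CAT(0) space extends to the whole space with the same constant (Lang & Schroeder, 1997).

**Lemma 3.4.** *Let $g\in\mathrm{Lip}(K)$, $Z=\Gamma_\varepsilon(y)$, $p\in Z$ and $R\ge\varepsilon$. There is a $C(R/\varepsilon)^{3(m+1)}$-Lipschitz map $\varrho:\mathbb R^n\to Z\cap\mathbb B(p,CR)$ that fixes every point of $Z\cap\mathbb B(p,R)$.*

*Proof.* Rescale so that $\varepsilon=1$. The derivatives of the mollified map, of each positive order, are uniformly bounded, and its first derivative is uniformly surjective. By the implicit function theorem, $Z$ has bounded geometry with uniform constants. Triangulate it by result 1.

Let $Y_0$ be the union of the closed triangles that meet $\Pi_1(\mathbb B(p,R+1),y)$. It is connected, contains $Z\cap\mathbb B(p,R+1)$, and lies in a ball $\mathbb B(p,C_1R)$. Add the bounded components of its complement in the plane $Z$. This gives a finite, simply connected subcomplex $Y$.

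Every added point has nonzero winding number with respect to some loop in $Y_0$. That loop contracts in $\Pi_1(\mathbb B(p,C_1R),y)$, so the point belongs to this set. Thus $Y\subset\mathbb B(p,CR)$. By Lemma 2.3, $Y$ has $\nu\le CR^{m+1}$ vertices.

Draw its one-skeleton by result 2, and give $Y$ the resulting piecewise Euclidean length metric $d$. Each vertex link is a circle of length $2\pi$ or a union of arcs. Hence $(Y,d)$ is CAT(0).

The drawn triangles have sides at most $2\nu$ and area at least $1/2$. The identity between $d$ and the intrinsic metric of $Y$ is therefore $C\nu$-Lipschitz in both directions.

For $q,q'\in Z\cap\mathbb B(p,R)$, the intrinsic distance in $Y$ is at most $C\nu\|q-q'\|$. When $\|q-q'\|\le c$, this follows by applying $\Pi_1(\cdot,y)$ to the segment between them. Otherwise it follows because $Y$ has intrinsic diameter at most $C\nu$.

The inclusion $Z\cap\mathbb B(p,R)\to(Y,d)$ is thus $C\nu^2$-Lipschitz. Extend it by result 4, and compose with the $C\nu$-Lipschitz inclusion $(Y,d)\to\mathbb R^n$. □

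**Theorem 3.4.** *Let $m\ge2$, and let $g:\mathbb R^{m+2}\to\mathbb R^m$ be locally Lipschitz and satisfy the rank condition at $\bar x$. For every $0<\alpha<1/(3m^2+3m+1)$, the map $g$ has an $\alpha$-Hölder local right inverse.*

*Proof.* By Lemma 2.1 and translation, assume $g\in\mathrm{Lip}(K)$, $\bar x=0$ and $g(0)=0$. Put $\beta=3(m+1)$ and $\varepsilon_k=\theta^k$.

We construct $L_k$-Lipschitz right inverses $s_k$ of $g_{\varepsilon_k}$ on $[-1,1]^m$, with $s_k(0)=\Pi_{\varepsilon_k}(0,0)$ and $L_k\ge1/\theta$. Start with $s_0=\Pi_1(0,\cdot)$, enlarging $L_0$ if necessary.

Given $s_k$, write $\Pi=\Pi_{\varepsilon_{k+1}}$. Divide the cube into a grid of mesh $\ell=1/\lceil L_k/\varepsilon_k\rceil$. Then
$$\varepsilon_k/(2L_k)\le\ell\le\varepsilon_k/L_k\le\varepsilon_{k+1}.$$
Set $s_{k+1}(0)=\Pi(0,0)$, and set $s_{k+1}(y)=\Pi(s_k(y),y)$ at the other vertices. These values are within $C\varepsilon_k$ of those of $s_k$.

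We extend by induction on the dimension $j$ of the faces. On each $j$-face, $s_{k+1}$ will be a $C\theta^{-j\beta}L_k$-Lipschitz right inverse of $g_{\varepsilon_{k+1}}$ within $C\varepsilon_k$ of $s_k$.

Let $F$ be a $j$-face with a vertex $y_F$. On its boundary, put
$$u(y)=\Pi(s_{k+1}(y),y_F).$$
Its values lie in $\Gamma_{\varepsilon_{k+1}}(y_F)\cap\mathbb B(s_{k+1}(y_F),C\varepsilon_k)$. The map $u$ is $C\theta^{-(j-1)\beta}L_k$-Lipschitz. For $j=1$, this holds because its two values differ by at most $C\varepsilon_k\le CL_k\ell$. For $j\ge2$, use the induction hypothesis and Lemma 2.2(b) along paths in $\partial F$, noting that $\|y-y_F\|\le C\varepsilon_{k+1}$.

Extend $u$ to a map $F\to\mathbb R^n$ with the same Lipschitz constant. Take $\varrho$ from Lemma 3.4 for the ball just described, and define
$$s_{k+1}(y)=\Pi(\varrho(u(y)),y),\qquad y\in F.$$
By the reversal identity in Lemma 2.2(a), this agrees with the given boundary values. Lemmas 2.2(b) and 3.4 give the required bounds.

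We may thus take $L_{k+1}=C\theta^{-m\beta}L_k$, with $\|s_{k+1}-s_k\|\le C\theta^k$. The limit is a right inverse of $g$ that vanishes at $0$. By Lemma 2.4, it is Hölder with an exponent tending to $1/(1+m\beta)$ as $\theta\to0$. □

## 4. Concluding Remarks

Under Clarke's rank condition in corank one or two, solutions can be selected with a Hölder exponent that depends only on the number of equations. The conditioning affects only the constants and the neighborhood. In corank one the critical exponent of an admissible cone is $1/D(\mathcal A)$, Algorithm 1 reaches every smaller exponent, and the best universal exponent has order $1/m$.

Two questions remain open. We have not closed the gap in (16), which is $1/2\le\alpha_2\le2/3$ for two equations. We also do not know whether an exponent depending only on the dimensions exists in corank three or more, since the proof of Lemma 3.4 relies on planarity.
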